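# Skewness Destroys the Accelerated Convergence of Overrelaxed Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overrelaxation is the classical way of adding momentum to the Gibbs sampler. On Gaussian targets with a bipartite dependence graph it reduces the number of sweeps from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number. We show that this guarantee does not extend to smooth strongly log-concave targets. On a hierarchical model with $n\ge\kappa$ skewed random effects, Adler's method (in the form of Brown and Woch) and Neal's ordered overrelaxation need $\Omega(\kappa)$ sweeps under every tuning schedule, even from a warm start. For larger $n$, ordered overrelaxation with $m$ draws is slower than plain Gibbs sampling by a factor $\Omega(m)$. The obstruction is detailed balance of the single-site update. For targets whose Hessian is within a factor $1\pm\varepsilon$ of a constant matrix, we give a family on which the best reversible rule needs $\Theta(\sqrt\kappa+\varepsilon\kappa)$ sweeps as $n\to\infty$. In the same limit, a non-reversible rule with no auxiliary variables needs only $O(\sqrt\kappa\log^{3/2}\kappa)$ sweeps.

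## 1 Introduction

Inference in probabilistic machine learning often comes down to sampling a distribution whose one-dimensional conditionals are tractable. Hierarchical models, missing-data problems and Markov random fields are typical examples. The Gibbs sampler is a standard tool for these problems. On a smooth strongly log-concave target with condition number $\kappa$, its random-scan version reduces relative entropy by a constant factor in $O(\kappa)$ sweeps, in any dimension [ALZ24]. This matches the rate of unaccelerated coordinate descent.

*Overrelaxation* tries to improve this rate by moving each coordinate to the opposite side of its conditional distribution. Adler [Adl81] introduced it for Gaussian conditionals. On a Gaussian target it converges at the rate of successive overrelaxation for linear systems [BF90, FP17]. If the dependence graph is bipartite, Young's theorem [You71] therefore gives the accelerated rate $1-\Omega(1/\sqrt\kappa)$, again in any dimension. Some assumption on the graph is needed, since overrelaxation does not help on every Gaussian [BF90].

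Many extensions to non-Gaussian conditionals have been proposed. Brown and Woch [BW87] transform the conditional to a Gaussian and apply Adler's update. Other methods correct a reflection by a Metropolis step [BW87, Cre87, GH92, FJ94]. Neal [Nea95] observed that rejections reverse the direction of motion, and designed *ordered overrelaxation* to avoid them. On a bivariate Gaussian, he found that $m$ auxiliary draws give a gain of roughly $m$, up to the optimal $m$. He expressed the hope that this behavior carries over to many non-Gaussian targets, and noted that the conditions under which overrelaxation helps were not understood.

For other samplers, acceleration under log-concavity has been studied intensively. Kinetic Langevin dynamics achieves a square-root speed-up [CLW23, Lu26], and several accelerated algorithms are built from reflections or conditional updates [CCLZ26, YGC26, AG27]. On the negative side, the heavy-ball method does not accelerate on general strongly convex functions [GTD23], and related lower bounds hold for unadjusted kinetic samplers [BR26, Sha26]. These lower bounds do not cover overrelaxation, which preserves its target exactly and has no step size. This leaves the following precise form of Neal's question. *Does Young's square-root speed-up extend from Gaussian to smooth strongly log-concave targets on bipartite graphs?*

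**Contributions:** We answer this question in the negative, identify the cause, and show how to remove it on the hard instances.

First, we consider the rejection-free methods of Adler–Brown–Woch and of Neal on a two-level location model. For every asymmetric law of the random effects satisfying Assumption 1, they need $\Omega(\kappa)$ sweeps in dimension about $\kappa$. The parameters may depend on the target and change at every sweep. In higher dimension, strong overrelaxation is much slower than none.

Second, we prove a lower bound for every reversible, translation-equivariant single-site rule in terms of the skewness of the score. For $\varepsilon$-perturbations of a Gaussian we match it with an upper bound, so that the optimal number of sweeps is $\Theta(\sqrt\kappa+\varepsilon\kappa)$ in high dimension.

Third, we show that reversibility cannot be dropped from this lower bound. Rotating the conditional quantile, an update of the type proposed by Suwa and Todo [ST12], restores the square-root rate up to logarithmic factors. We know of no earlier lower bound of this kind for overrelaxation, and of no earlier separation of this order between reflecting and rotating a quantile.

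## 2 Preliminaries

### 2.1 Notation

We write $\gamma$ for the standard Gaussian law and $\Phi$ for its distribution function. Inner products and norms are those of the relevant $L^2$ space, and $L^2_0$ is its subspace of centered functions. A Markov kernel $K$ acts on functions by $Kf(w)=\int f(w')K(w,dw')$. It is a contraction on $L^2$ of an invariant law, and it is *reversible* if it is self-adjoint there. The constants $c,C>0$ are universal unless stated otherwise.

We use the following standard facts [BGL14].

- If a density $e^{-W}$ on $\mathbb R$ has $W''\ge\alpha>0$, it satisfies the Poincaré inequality $\operatorname{Var}f\le\alpha^{-1}\mathbb E f'^2$. Each tail beyond distance $r$ from its median has mass at most $e^{-\alpha r^2/2}$.
- The Talagrand and log-Sobolev inequalities give $\mathcal W_2^2(p,\gamma)\le\mathbb E_p[((\log\frac{dp}{d\gamma})')^2]$, where $\mathcal W_2$ is the 2-Wasserstein distance.
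- If $(Z,Z')$ is a standard Gaussian pair with correlation $\rho$ and $H_j$ is the $j$-th orthonormal Hermite polynomial, then $\mathbb E[H_j(Z')\mid Z]=\rho^jH_j(Z)$.

### 2.2 The hierarchical model

**Assumption 1.** The function $V\in C^3(\mathbb R)$ satisfies $\frac12\le V''\le2$ and $\sup|V'''|<\infty$.

Let $p\propto e^{-V}$, let $P$ be its distribution function, and let $F=V'$ be its score. Integration by parts gives $\mathbb E_pF=0$ and $\|F\|^2=\mathbb E_pV''\in[\frac12,2]$. For $\kappa\ge1$ and $n\ge1$, the target is $\pi\propto e^{-U}$ on $\mathbb R^{n+1}$, where

$$U(y,x)=\frac{y^2}{2\kappa}+\sum_{i=1}^nV\Big(x_i-\frac y{\sqrt n}\Big).\tag{1}$$

Its dependence graph is a star, and so is bipartite. We will mostly use the variables

$$\theta=y/\sqrt\kappa,\qquad w_i=x_i-a\theta,\qquad a=\sqrt{\kappa/n}.$$

Under $\pi$, the variables $\theta,w_1,\dots,w_n$ are independent, with $\theta\sim\gamma$ and $w_i\sim p$.

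Let $Q$ be the Hessian of (1) when $V(w)=w^2/2$. Its eigenvalues are $1$, with multiplicity $n-1$, and those of $\left(\begin{smallmatrix}1+1/\kappa&-1\\-1&1\end{smallmatrix}\right)$. Its condition number lies in $[4\kappa,9\kappa]$. Since $\frac12Q\preceq\nabla^2U\preceq2Q$, the potential $U$ is smooth and strongly convex, with condition number in $[\kappa,36\kappa]$.

A *rule* is a Markov kernel $K$ on $\mathbb R$ that leaves $p$ invariant. A *sweep with rule $K$* has two steps:

1. Update $\theta$ by any $\pi$-invariant Markov kernel that keeps $x$ fixed.
2. Keeping $\theta$ fixed, update $w_1,\dots,w_n$ independently by $K$.

The full conditional of each $x_i$ is a translate of $p$. Step 2 therefore describes every single-site method that depends only on the current value and its conditional law, and that commutes with translations. A *Gibbs sweep* resamples from the conditional law in both steps.

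A *run* of length $T$ is a fixed sequence of $T$ sweeps, which may differ from one another. Let $\nu_k$ be the law after $k$ sweeps. The run *mixes* if

$$\|\nu_T-\pi\|_{TV}\le\tfrac18\quad\text{for every initial law }\nu_0\le2\pi.$$

Our lower bounds thus hold from a warm start. The next result gives the two reference scales. Its second part is an instance of the familiar square-root barrier [CLP99].

**Proposition 2.** *A run of $T\ge9\kappa$ Gibbs sweeps mixes. No run of length $T\le\sqrt\kappa/12$ mixes.*

### 2.3 Overrelaxation methods

Write $u=P(w)$ for the quantile of $w$. The *reflection* $R$ maps $u$ to $1-u$. Each of the following rules is reversible and rejection-free, and has a *noise level* $\delta\in[0,1]$.

- **Adler–Brown–Woch (ABW).** Put $z=\Phi^{-1}(u)$ and replace it by $-\beta z+\sqrt{1-\beta^2}\,\xi$, where $\xi\sim\gamma$ and $\beta\in[0,1]$. Here $\delta=1-\beta$.
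- **Random reflection (RR).** Apply $R$ with probability $\beta$, and otherwise resample from $p$. Here $\delta=1-\beta$.
- **Ordered overrelaxation (OO).** Draw $m\ge1$ independent points from $p$. Rank them together with the current point from $0$ to $m$. If the current point has rank $r$, move to the point of rank $m-r$. Here $\delta=1/m$.

In each case $\delta=1$ is the Gibbs update. A schedule with $\beta\in\{0,1\}$ gives hybrid overrelaxation [Wol92].

## 3 Special case: the classical rejection-free methods

On a Gaussian target, acceleration is obtained with $\delta$ of order $\kappa^{-1/2}$. Our first theorem shows that on a skewed target in high dimension, a run cannot mix until its noise levels add up to order $\kappa$.

**Theorem 3.** *Suppose Assumption 1 holds and $p$ is not symmetric about any point. There are $c_V,\kappa_V>0$, depending only on $V$, such that the following holds for all $\kappa\ge\kappa_V$ and $n\ge1$. Consider a run whose $k$-th sweep uses ABW, RR or OO with noise level $\delta_k$, and any update of $\theta$. If the run has length $T$ and mixes, then*

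$$\sum_{k=1}^T\delta_k\ge c_V\kappa\qquad\text{or}\qquad T\ge c_V\sqrt{\kappa n}.$$

*In particular, if $\delta_k\le\delta$ for all $k$, then $T\ge c_V\min\{\kappa/\delta,\sqrt{\kappa n}\}$.*

Our running example is

$$V_\varepsilon(w)=\tfrac12w^2+\varepsilon\sin w,\qquad0<\varepsilon\le\tfrac12.$$

The potential $U$ is then real analytic, and $(1-\varepsilon)Q\preceq\nabla^2U\preceq(1+\varepsilon)Q$ everywhere.

**Corollary 4.** *Let $V=V_\varepsilon$. There is $c_\varepsilon>0$ such that, for all sufficiently large $\kappa$:*

1. *If $n\ge\kappa$, every mixing run built from ABW, RR and OO has length at least $c_\varepsilon\kappa$.*
2. *If $n\ge m^2\kappa$, every mixing run of OO with $m$ draws has length at least $c_\varepsilon m\kappa$.*

By Proposition 2, the Gibbs sampler needs only $O(\kappa)$ sweeps on the same targets. The factor $m$ that ordered overrelaxation gains on a Gaussian has become a loss.

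**Remark 5.** The proof exhibits a quantity that is almost conserved. Skewness provides a function $\varphi$ that is invariant under reflection but is correlated with the score. After normalization,

$$g=\theta+\frac1{\sqrt{\kappa n}}\sum_{i=1}^n\varphi(w_i)\tag{2}$$

is a one-step estimator of location. It is nearly a function of $x$ alone, so updating $\theta$ hardly changes it. Reflecting the $w_i$ does not change it at all. Since $g$ is close to $\theta$, the chain can move $\theta$ a long way only through the injected noise or the accumulation of small errors.

## 4 General reversible rules

We now allow an arbitrary reversible rule, which may be tailored to $V$ and $\kappa$. This includes the translation-equivariant versions of the Metropolized methods in [BW87, Cre87, GH92, FJ94].

Let $T_n(K)$ be the smallest length of a mixing run in which all sweeps, except possibly the first and the last two, use the rule $K$. The updates of $\theta$ remain arbitrary. The three free sweeps only strengthen the lower bound. In the upper bounds they are used for ordinary resampling.

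### 4.1 Lower bound

We measure the skewness of the score by

$$s=|\mathbb E_p\sin F|,$$

which vanishes when $p$ is symmetric.

**Theorem 6.** *Under Assumption 1, for every $\kappa\ge1$ and every reversible rule $K$ there is $n_0$ such that*

$$T_n(K)\ge c\,(\sqrt\kappa+s\kappa)\qquad\text{for all }n\ge n_0.$$

*If $KF$ and $K(\cos F)$ are $L$-Lipschitz with $L\ge2$, one may take $n_0=L^2\kappa$.*

### 4.2 A matching upper bound

Let $W_0,W_1,\dots$ be a stationary chain with kernel $K$, and put $S_j=\sum_{k<j}F(W_k)$. For $0<\lambda<1$, define the discounted asymptotic variance of the score,

$$\sigma_\lambda^2(K)=\|F\|^2+2\sum_{k\ge1}\lambda^k\langle F,K^kF\rangle=(1-\lambda)^2\sum_{j\ge1}\lambda^{j-1}\mathbb ES_j^2.\tag{3}$$

The second equality follows by expanding $\mathbb ES_j^2$ into covariances.

**Theorem 7.** *Suppose Assumption 1 holds and $\kappa\ge50$. Let $K$ be any rule, reversible or not. If an integer $T\ge25$ satisfies*

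$$T\ge25\big(1+\kappa\,\sigma^2_{1-4/T}(K)\big),\tag{4}$$

*then $T_n(K)\le T+2$ for all sufficiently large $n$. In the sweeps that use $K$, the variable $\theta$ is updated by reflecting its conditional quantile.*

The two theorems determine the best performance of reversible overrelaxation on our running example.

**Corollary 8.** *For $V=V_\varepsilon$ and $\kappa\ge50$,*

$$c(\sqrt\kappa+\varepsilon\kappa)\le\inf_K\liminf_{n\to\infty}T_n(K)\le\inf_K\limsup_{n\to\infty}T_n(K)\le C(\sqrt\kappa+\varepsilon\kappa),$$

*where the infima are over all reversible rules. RR with $\delta=\varepsilon$ attains the upper bound.*

*If instead $p$ is symmetric and satisfies Assumption 1, then $\limsup_nT_n(R)\le C\sqrt\kappa$.*

The best speed-up over Gibbs sampling is therefore of order $\min\{\sqrt\kappa,1/\varepsilon\}$. The last assertion shows that the asymmetry assumption in Theorem 3 is necessary.

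## 5 Acceleration with a non-reversible rule

Let $K_{\mathrm{rot}}$ be the deterministic rule that acts on quantiles by

$$u\mapsto u+\tfrac{\sqrt5-1}2\pmod1.$$

Like a reflection, it costs one evaluation of $P$ and one of $P^{-1}$, never rejects, and stores no momentum variable.

**Theorem 9.** *Under Assumption 1, for every $\kappa\ge50$,*

$$\limsup_{n\to\infty}T_n(K_{\mathrm{rot}})\le C\sqrt\kappa\,\log^{3/2}\kappa.$$

A reflection visits only two quantiles, and a skewed score does not average to zero over such a pair. A rotation spreads its visits evenly, so the partial sums in (3) stay small.

**Remark 10.** Theorem 3 is non-asymptotic and allows arbitrary schedules. In Theorem 6 the rule is fixed in time, and without the Lipschitz condition the threshold $n_0$ depends on the rule. Theorems 7 and 9 concern only the model (1), and give no explicit threshold for $n$. The run length in these theorems is a tuning parameter that depends on $V$, $K$ and $\kappa$.

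## 6 Conclusion

Young's square-root speed-up does not extend to smooth strongly log-concave sampling. It fails on a star graph, from a warm start, and under arbitrarily small relative perturbations of the Hessian. On the hard family we determined the optimal order of the number of sweeps among reversible single-site rules, and showed that a non-reversible rule recovers acceleration. Whether quantile rotations accelerate on more general graphs remains open. All proofs are in the appendices.

## A Proofs of Results in Section 2

Let $A=\mathbb E[\,\cdot\mid\theta]$ and $B=\mathbb E[\,\cdot\mid x]$. These are orthogonal projections on $L^2(\pi)$. At fixed $x$, the second derivative of the potential in $\theta$ is $1+a^2\sum_iV''(w_i)\ge\kappa/2$. The Poincaré inequality gives

$$\|g-Bg\|\le\sqrt{2/\kappa}\,\|\partial_\theta g\|,\tag{5}$$

where $\partial_\theta$ is taken at fixed $x$. Any update $\Gamma$ of $\theta$ is a contraction that fixes functions of $x$. Hence

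$$\|\Gamma g-g\|\le2\|g-Bg\|.\tag{6}$$

**Lemma 11.** *If $f\in L^2_0(\pi)$ and $\|f\|\le1$, then $g=ABf$ satisfies $\|g'\|^2\le2\kappa(1-\|g\|^2)$.*

*Proof.* Put $\bar f=Bf$, so that $g(\theta)=\int\bar f(x)\prod_ip(x_i-a\theta)\,dx$. For bounded $\bar f$, differentiation gives

$$g'(\theta)=\operatorname{Cov}\Big(\bar f,\ a\sum_iF(w_i)\Bigm|\theta\Big).$$

Therefore $g'(\theta)^2\le\kappa\|F\|^2\operatorname{Var}(\bar f\mid\theta)$. Integrating gives $\|g'\|^2\le2\kappa(\|\bar f\|^2-\|g\|^2)$. This extends to $\bar f\in L^2$ by approximation. ∎

All lower bounds use the initial law $\nu_0=\pi(\cdot\mid\theta>0)$. For this law, put

$$h_k=\frac{d\nu_k}{d\pi}-1,\qquad\mu_k=\mathbb E_{\nu_k}\theta=\langle h_k,\theta\rangle.$$

Invariance of $\pi$ preserves the inequality $\nu\le2\pi$. Thus $|h_k|\le1$, and the same holds halfway through a sweep.

**Lemma 12.** *Every sweep satisfies $|\mu_k-\mu_{k-1}|\le3/\sqrt\kappa$. If $|\mu_T-\mu_0|\le1/4$, the run does not mix.*

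*Proof.* Only the first step of a sweep changes $\theta$. By (5) and (6), it changes the mean by at most $\|\Gamma\theta-\theta\|\le2\sqrt{2/\kappa}$.

For the second claim, $\mu_0=\sqrt{2/\pi}>3/4$ (here $\pi$ is the numerical constant), so $\mu_T>1/2$. Hence

$$\|\nu_T-\pi\|_{TV}=\tfrac12\mathbb E_\pi|h_T|\ge\tfrac12\|h_T\|^2\ge\tfrac12\mu_T^2>\tfrac18.\qquad∎$$

*Proof of Proposition 2.* A Gibbs sweep maps a centered density $h$ to $ABh$. Lemma 11 and the Gaussian Poincaré inequality give $\|AB\|^2\le2\kappa/(1+2\kappa)$ on $L^2_0(\pi)$. If $\nu_0\le2\pi$, the initial centered density has norm at most $1$. After $T\ge9\kappa$ sweeps its norm is at most $e^{-T/(6\kappa)}<1/4$, so the run mixes. The second assertion follows from Lemma 12. ∎

## B Proofs of Results in Section 3

For a reversible rule $K$ and $\varphi\in L^2_0(p)$, let $\mathcal C_K(\varphi)\in[0,\infty]$ be the smallest constant such that

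$$\langle h,K\varphi-\varphi\rangle^2\le\mathcal C_K(\varphi)\big(\|h\|^2-\|Kh\|^2\big)\quad\text{for all }h\in L^2(p),\tag{7}$$

with value $\infty$ if no finite constant works. Cauchy–Schwarz for the positive operator $I-K^2$ gives

$$\mathcal C_K\big((I+K)\chi\big)\le\langle\chi,(I-K^2)\chi\rangle.\tag{8}$$

For $f\in L_0^2(p)$, write $\ell(f)=n^{-1/2}\sum_if(w_i)$. The map $\ell$ is an isometry into $L^2(\pi)$.

The next lemma bounds the motion of the mean by the decay of the $L^2$ norm. Bounds of motion by dissipation also appear as speed limits in stochastic thermodynamics [SFS18].

**Lemma 13.** *Let $\varphi\in L^2_0(p)$ satisfy $\langle\varphi,F\rangle=1$. Define $g$ by (2), and put $r_n=\|g-Bg\|$. If sweeps $j+1,\dots,j+t$ use reversible rules $K_{j+1},\dots,K_{j+t}$, then*

$$|\mu_{j+t}-\mu_j|\le\frac{2\|\varphi\|}{\sqrt\kappa}+\Big(\frac1\kappa\sum_{k=j+1}^{j+t}\mathcal C_{K_k}(\varphi)\Big)^{1/2}+2tr_n.\tag{9}$$

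*Moreover, $r_n\to0$ as $n\to\infty$. If $\varphi$ is Lipschitz, then $r_n\le\sqrt{2/(\kappa n)}\,\|\varphi'\|$.*

*Proof.* Consider one sweep with rule $K$. Let $h^-$ and $h^+$ be the centered densities just before and just after its second step. By (6), the first step changes the expectation of $g$ by at most $2r_n$.

The second step is a self-adjoint contraction that maps $\ell(f)$ to $\ell(Kf)$. It therefore preserves both the range of $\ell$ and its orthogonal complement. If $\ell(h)$ is the projection of $h^-$ on this range, then

$$\|h\|^2-\|Kh\|^2\le\|h^-\|^2-\|h^+\|^2.$$

This step changes the expectation of $g$ by

$$\kappa^{-1/2}\langle h^-,\ell(K\varphi-\varphi)\rangle=\kappa^{-1/2}\langle h,K\varphi-\varphi\rangle.$$

By (7), the square of this change is at most $\kappa^{-1}\mathcal C_K(\varphi)(\|h^-\|^2-\|h^+\|^2)$.

The norm of the centered density is at most $1$ and never increases, so these decrements sum to at most $1$. Summing over the sweeps and applying Cauchy–Schwarz bounds the total change in the expectation of $g$ by the last two terms of (9). Replacing $g$ by $\theta$ costs at most $\|g-\theta\|=\|\varphi\|/\sqrt\kappa$ at each endpoint. This proves (9).

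If $\varphi$ is Lipschitz, integration by parts gives $\mathbb E_p\varphi'=\langle\varphi,F\rangle=1$. Since $\partial_\theta g=1-n^{-1}\sum_i\varphi'(w_i)$, we have $\|\partial_\theta g\|^2=\operatorname{Var}_p(\varphi')/n$. The bound on $r_n$ follows from (5).

A general $\varphi$ can be approximated in $L^2(p)$ by Lipschitz functions $\tilde\varphi$. After centering and rescaling, these satisfy the same two constraints. Replacing $\varphi$ by $\tilde\varphi$ changes $r_n$ by at most $\|\varphi-\tilde\varphi\|/\sqrt\kappa$, uniformly in $n$. Hence $r_n\to0$. ∎

**Lemma 14.** *Let $\varphi=q(u(1-u))$ be centered, where $u=P(w)$ and $q$ is $\Lambda$-Lipschitz on $[0,\frac14]$. If $K$ is ABW, RR or OO with noise level $\delta$, then $\mathcal C_K(\varphi)\le\Lambda^2\delta$.*

*Proof.* (1) *RR.* Since $\varphi\circ R=\varphi$, we have $K\varphi=\beta\varphi$. Taking $\chi=\varphi/(1+\beta)$ in (8) gives $\mathcal C_K(\varphi)\le\frac{1-\beta}{1+\beta}\|\varphi\|^2\le\Lambda^2\delta$.

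(2) *ABW.* As a function of $z=\Phi^{-1}(u)$, the function $\varphi$ is even and $\Lambda$-Lipschitz. Thus $\varphi=\sum\varphi_jH_j$, summed over even $j\ge2$, and $\sum j\varphi_j^2\le\Lambda^2$. For even $j$ we have $KH_j=\beta^jH_j$. Taking $\chi=\sum\varphi_jH_j/(1+\beta^j)$ in (8) gives

$$\mathcal C_K(\varphi)\le\sum_j\frac{1-\beta^j}{1+\beta^j}\varphi_j^2\le(1-\beta)\sum_jj\varphi_j^2\le\Lambda^2\delta.$$

(3) *OO.* We regard all functions as functions of the quantile. Let $u$ be uniform, let $r$ be its rank, and let $u'$ be its update. The rank is independent of the order statistics of the $m+1$ uniform points. With $D=\varphi(u')-\varphi(u)$, reversibility gives

$$\langle h,K\varphi-\varphi\rangle=\mathbb E[h(u)D],\qquad\|h\|^2-\|Kh\|^2=\mathbb E\operatorname{Var}(h(u)\mid u').\tag{10}$$

Condition on $r$, and denote this by a subscript. Put $j=\min(r,m-r)+1$, $l=|m-2r|$ and $N=2j+l=m+2$. If $l=0$, then $D=0$. Otherwise $u$ and $u'$ cut $[0,1]$ into three intervals, whose lengths $(G_1,G_0,G_2)$ have the Dirichlet$(j,l,j)$ law.

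Up to sign, $D=q(G_1(1-G_1))-q(G_2(1-G_2))$. Exchangeability of $G_1,G_2$ gives $\mathbb E_rD=0$. Also $|D|\le\Lambda|G_1-G_2|G_0$. The Dirichlet moment formula yields

$$\mathbb E_rD^2\le\frac{2\Lambda^2jl(l+1)}{N(N+1)(N+2)(N+3)}\le\frac{\Lambda^2}N\cdot\frac l{j+l},\tag{11}$$

because $2j$, $l+1$ and $j+l$ are all at most $N$.

The maximal correlation of $G_1$ and $G_2$ is $j/(j+l)$ [SM85]. To verify this, write $G_2=(1-G_1)\zeta$, with $\zeta\sim\mathrm{Beta}(j,l)$ independent of $G_1$. The self-adjoint operator $f\mapsto\mathbb E[f(G_2)\mid G_1]$ is triangular on polynomials, with eigenvalues $(-1)^k\mathbb E\zeta^k$. Polynomials are dense, and the largest modulus for $k\ge1$ is $\mathbb E\zeta=j/(j+l)$. It follows that

$$\mathbb E_r\operatorname{Var}_r(h(u)\mid u')\ge\Big(1-\frac{j^2}{(j+l)^2}\Big)\operatorname{Var}_rh(u)\ge\frac l{j+l}\operatorname{Var}_rh(u).$$

Combining this with (11),

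$$\big(\mathbb E_r[h(u)D]\big)^2\le\operatorname{Var}_rh(u)\cdot\mathbb E_rD^2\le\frac{\Lambda^2}N\,\mathbb E_r\operatorname{Var}_r(h(u)\mid u').$$

Now average over $r$ and use Jensen's inequality. Removing the conditioning on $r$ can only increase the expected conditional variance. By (10), $\mathcal C_K(\varphi)\le\Lambda^2/(m+2)$. ∎

*Proof of Theorem 3.* We first show that $F$ is not orthogonal to every polynomial in $u(1-u)$. Put $\iota(u)=p(P^{-1}(u))$, so that $\iota'=-F\circ P^{-1}$. Polynomials in $u(1-u)$ are dense among the functions in $L^2(0,1)$ that are symmetric about $\frac12$. Orthogonality to all of them would give $\iota'(1-u)=-\iota'(u)$, and hence $\iota(1-u)=\iota(u)$. Since $(P^{-1})'=1/\iota$, the sum $P^{-1}(u)+P^{-1}(1-u)$ would be constant. Then $p$ would be symmetric, contrary to assumption.

After centering and rescaling, we obtain a polynomial $q$ such that $\varphi=q(u(1-u))$ lies in $L^2_0(p)$ and $\langle\varphi,F\rangle=1$. This function depends only on $V$. It is Lipschitz in $w$ because $p$ is bounded. Lemmas 13 and 14 give

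$$|\mu_T-\mu_0|\le\frac{2\|\varphi\|}{\sqrt\kappa}+\Lambda\Big(\frac1\kappa\sum_{k=1}^T\delta_k\Big)^{1/2}+\frac{3T\|\varphi'\|}{\sqrt{\kappa n}}.$$

Choose $\kappa_V$ so that the first term is at most $1/12$. Choose $c_V$ so that each other term is at most $1/12$ whenever $\sum_k\delta_k<c_V\kappa$ and $T<c_V\sqrt{\kappa n}$. By Lemma 12, such a run does not mix. ∎

*Proof of Corollary 4.* For $V_\varepsilon$ we have $F(w)=w+\varepsilon\cos w$. With $Z\sim\gamma$,

$$\mathbb E\big[e^{-\varepsilon\sin Z}\sin F(Z)\big]=\operatorname{Im}\mathbb E\exp\big(iZ+i\varepsilon e^{iZ}\big)=\operatorname{Im}\sum_{k\ge0}\frac{(i\varepsilon)^k}{k!}e^{-(k+1)^2/2}\ge\varepsilon e^{-2}-\frac{\varepsilon^3e^{-8}}6.$$

The normalizing constant is $\mathbb Ee^{-\varepsilon\sin Z}=\mathbb E\cosh(\varepsilon\sin Z)\le\cosh\frac12$. Therefore

$$s\ge\varepsilon/9.\tag{12}$$

In particular, $p$ is not symmetric. Apply Theorem 3 with $\delta=1$ and with $\delta=1/m$. ∎

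## C Proofs of Results in Section 4

### C.1 Proof of the lower bound

For a general rule, the test function must depend on the rule. We construct it by an exchangeable-pair computation in the style of Stein's method [Ste86].

**Lemma 15.** *If $s>0$ and $K$ is reversible, there is $\varphi\in L^2_0(p)$ with*

$$\langle\varphi,F\rangle=1,\qquad\|\varphi\|\le3/s,\qquad\mathcal C_K(\varphi)\le2/s.$$

*Under the Lipschitz condition of Theorem 6, $\varphi$ is $2L/s$-Lipschitz.*

*Proof.* Let $(W_0,W_1)$ be a stationary pair for $K$. It is exchangeable. Put $F_i=F(W_i)$, $S=F_0+F_1$ and

$$b=\mathbb ES^2=2\langle F,(I+K)F\rangle.$$

The trapezoidal rule for a 1-Lipschitz function on an interval of length $|S|$ has error at most $S^2/4$. Applying it to $\int_{-F_1}^{F_0}\cos t\,dt$ gives

$$\Big|\sin F_0+\sin F_1-\frac S2(\cos F_0+\cos F_1)\Big|\le\frac{S^2}4.$$

Let $\psi=\pm\cos F$, with the sign of $\mathbb E_p\sin F$. Taking expectations and using exchangeability,

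$$2s\le\langle(I+K)F,\psi\rangle+b/4.$$

Put $\chi=F+\psi-\mathbb E_p\psi$. Then

$$\omega:=\langle F,(I+K)\chi\rangle\ge2s+b/4,\qquad\text{so}\qquad\omega^2\ge2sb.$$

Next, $I-K^2\preceq2(I+K)$ and $I-K^2\preceq2(I-K)$. These give

$$\langle F,(I-K^2)F\rangle\le b,\qquad\langle\psi,(I-K^2)\psi\rangle\le\mathbb E(\cos F_0-\cos F_1)^2\le b.$$

The last inequality holds because the cosine is even and 1-Lipschitz. By the triangle inequality for the seminorm defined by $I-K^2$, we have $\langle\chi,(I-K^2)\chi\rangle\le4b$.

Take $\varphi=(I+K)\chi/\omega$. Then (8) gives $\mathcal C_K(\varphi)\le4b/\omega^2\le2/s$. Also $\|\varphi\|\le2(\sqrt2+1)/(2s)\le3/s$. Finally, $F$ and $\cos F$ are 2-Lipschitz. Under the Lipschitz condition, $\varphi$ therefore has Lipschitz constant at most $(4+2L)/(2s)\le2L/s$. ∎

*Proof of Theorem 6.* Proposition 2 gives $T_n(K)>\sqrt\kappa/12$, which proves the theorem when $s\sqrt\kappa\le200$.

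Suppose $s\sqrt\kappa>200$, so that also $\sqrt\kappa>200$. Consider an admissible run of length $T\le s\kappa/200$. Apply Lemma 12 to the three free sweeps. Apply Lemma 13, with $\varphi$ from Lemma 15, to the remaining ones. This gives

$$|\mu_T-\mu_0|\le\frac9{\sqrt\kappa}+\frac6{s\sqrt\kappa}+\Big(\frac{2T}{s\kappa}\Big)^{1/2}+2Tr_n\le0.175+\frac{s\kappa r_n}{100}.$$

The last term is at most $0.05$ for all large $n$. Under the Lipschitz condition it is at most $0.03L\sqrt{\kappa/n}$, so $n\ge L^2\kappa$ suffices. By Lemma 12 the run does not mix. Hence $T_n(K)>\max\{\sqrt\kappa/12,\ s\kappa/200\}$. ∎

### C.2 Proofs of the upper bounds

We fix $\kappa$ and $K$, and let $n\to\infty$. Gaussian limits of this kind were used for the ordinary Gibbs sampler in [AZ24].

Let $\mathcal H=\mathbb R\oplus L^2_0(p)$. For $v=(\alpha,f)\in\mathcal H$, put $\ell_v=\alpha\theta+\ell(f)$. The map $v\mapsto\ell_v$ is an isometry into $L^2(\pi)$. Extend $K$ to $\mathcal H$ by $Kv=(\alpha,Kf)$, and define

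$$e=(1,0),\qquad d=(1,-\sqrt\kappa F),\qquad Jv=v-\frac{2\langle v,d\rangle}{\|d\|^2}d,\qquad M=JK.$$

The operator $J$ is an orthogonal reflection, so $M$ is a contraction. Put $\rho_k=\langle e,M^ke\rangle$.

**Lemma 16.** *Start from $\pi$, and use sweeps that reflect the conditional quantile of $\theta$ and then apply $K$. For fixed $k$, the pair $(\theta_0,\theta_k)$ converges in law to a standard Gaussian pair with correlation $\rho_k$.*

*Proof.* Every intermediate state has law $\pi$. We treat the two steps of a sweep separately.

(1) *The update of $\theta$.* Given the current state, write the conditional density at $\theta+t$ as a multiple of $e^{-\Psi_n(t)}$, with $\Psi_n(0)=0$. Then

$$\Psi_n'(0)=\ell_d,\qquad\Psi_n''(t)=1+\frac\kappa n\sum_iV''(w_i-at)\ge1.$$

The function $V''$ is Lipschitz and $a\to0$. By the law of large numbers, $\Psi_n''\to1+\kappa\|F\|^2=\|d\|^2$ in probability, uniformly on compact sets. The variables $\ell_d$ are tight. Dominated convergence shows that the conditional distribution function of $t$ differs from that of $N(-\ell_d/\|d\|^2,\,1/\|d\|^2)$ by $o_P(1)$, uniformly. Reflecting the quantile of $t=0$ thus produces the displacement

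$$t=-2\ell_d/\|d\|^2+o_P(1).$$

The update replaces $w_i$ by $w_i-at$. Suppose $f$ has bounded first and second derivatives. By Taylor's formula and $\mathbb E_pf'=\langle f,F\rangle$, the change in $\ell(f)$ is

$$-\frac{\sqrt\kappa\,t}n\sum_if'(w_i)+O\Big(\frac{\kappa t^2}{\sqrt n}\Big)=-\sqrt\kappa\,t\langle f,F\rangle+o_P(1).$$

Consequently,

$$\ell_v(\text{after})=\ell_v(\text{before})+t\langle v,d\rangle+o_P(1)=\ell_{Jv}(\text{before})+o_P(1).\tag{13}$$

Both $v\mapsto\ell_v(\text{after})$ and $v\mapsto\ell_{Jv}(\text{before})$ are isometries for every $n$. By density, (13) holds for every fixed $v\in\mathcal H$.

(2) *The update of $w$.* Here

$$\ell_v(\text{after})=\ell_{Kv}(\text{before})+n^{-1/2}\sum_i\zeta_i,\qquad\zeta_i=f(w_i')-Kf(w_i).$$

Given the past, the $\zeta_i$ are independent and centered. Unconditionally, the pairs $(w_i,w_i')$ are i.i.d., with a law that does not depend on $n$. The average conditional variance therefore tends in probability to $\|v\|^2-\|Kv\|^2$. For $\eta>0$, the conditional Lindeberg sum has expectation $\mathbb E[\zeta_1^2;|\zeta_1|>\eta\sqrt n]\to0$. Lindeberg's theorem gives

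$$\mathbb E\big[e^{i\ell_v(\text{after})}\mid\text{past}\big]=e^{i\ell_{Kv}(\text{before})}\,e^{-(\|v\|^2-\|Kv\|^2)/2}+o_P(1).\tag{14}$$

(3) *Induction.* Let $\xi_k$ be the state after $k$ sweeps. We claim that, for all $\tau\in\mathbb R$ and $v\in\mathcal H$,

$$\mathbb E\,e^{i\tau\theta_0+i\ell_v(\xi_k)}\longrightarrow\exp\Big(-\frac{\tau^2+\|v\|^2}2-\tau\langle e,M^kv\rangle\Big).$$

For $k=0$ this is the central limit theorem. The induction step follows from (14), (13), bounded convergence and $\|Mv\|=\|Kv\|$. Taking $v$ to be a multiple of $e$ proves the lemma. ∎

**Lemma 17.** *Under the hypotheses of Theorem 7, there is $k<T$ with $|\rho_k|\le1/5$.*

*Proof.* Let $\lambda=1-4/T$ and $v=(\alpha,f)=(I-\lambda M)^{-1}e$. Then $\alpha=\sum_{k\ge0}\lambda^k\rho_k$. Put $\tau=2\langle Kv,d\rangle/\|d\|^2$. The two components of $v-\lambda Mv=e$ read

$$(1-\lambda)\alpha+\lambda\tau=1,\qquad f=\lambda\tau\sqrt\kappa\,(I-\lambda K)^{-1}F.$$

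Substituting $f$ into the definition of $\tau$ and using (3) gives $\tau(1+\kappa\sigma_\lambda^2)=2\alpha$. By (4),

$$\alpha=\Big(1-\lambda+\frac{2\lambda}{1+\kappa\sigma_\lambda^2}\Big)^{-1}\le1+\kappa\sigma_\lambda^2\le\frac T{25}.$$

If $\rho_k>1/5$ for all $k<T$, then $|\rho_k|\le1$ and $\lambda^T\le\exp(-4)$ would give

$$\alpha\ge\frac T4\Big(\frac{1-\lambda^T}5-\lambda^T\Big)>\frac T{25}.$$

So there is a first $k<T$ with $\rho_k\le1/5$, and $k\ge1$ because $\rho_0=1$. Since $\|d\|^2\ge1+\kappa/2>25$,

$$|\rho_k-\rho_{k-1}|\le\|Me-e\|=2/\|d\|<2/5.$$

Hence $\rho_k>-1/5$. ∎

*Proof of Theorem 7.* Take $k$ from Lemma 17. Consider the run of length $k+3\le T+2$ consisting of:

1. one Gibbs sweep;
2. $k$ sweeps as in Lemma 16;
3. one sweep that keeps $\theta$ and resamples $w$;
4. one Gibbs sweep.

Let $\nu_0\le2\pi$ have centered density $h$, and let $f\in L^2_0(\pi)$ with $\|f\|\le1$. The first sweep maps the density $h$ to $g_1=ABh$. The last two sweeps map the observable $f$ to $g_2=ABAf$. The expectation of $f$ at the end of the run is therefore

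$$\mathcal B_n(g_1,g_2):=\mathbb E[g_1(\theta_0)g_2(\theta_k)],$$

where $(\theta_0,\theta_k)$ is the stationary pair of Lemma 16. By Lemma 11, both $g_1$ and $g_2$ belong to

$$\mathcal G=\{g\in L^2_0(\gamma):\ \|g\|\le1,\ \|g'\|^2\le2\kappa\}.$$

This set does not depend on $n$. It is compact in $L^2(\gamma)$, because the Hermite coefficients of its elements satisfy $\sum_jj\langle g,H_j\rangle^2\le2\kappa$.

The bilinear forms $\mathcal B_n$ have norm at most $1$ on $L^2(\gamma)$, since both marginals equal $\gamma$. By Lemma 16, they converge on bounded continuous functions to the form of a Gaussian pair with correlation $\rho_k$. By density and compactness, the convergence is uniform on $\mathcal G\times\mathcal G$. The Hermite expansion bounds the limiting form there by $|\rho_k|\le1/5$.

For all large $n$, the final centered density thus has norm at most $1/4$, uniformly in $\nu_0$. Its total variation distance from $\pi$ is then at most $1/8$. ∎

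*Proof of Corollary 8.* The lower bound follows from Theorem 6 and (12).

For the upper bound, write $F=F_++F_-$ with $F_\pm=(F\pm F\circ R)/2$. These two parts are orthogonal and centered, and RR multiplies them by $\pm\beta$. With $\lambda=1-4/T$,

$$\sigma_\lambda^2=\frac{1-\beta\lambda}{1+\beta\lambda}\|F_-\|^2+\frac{1+\beta\lambda}{1-\beta\lambda}\|F_+\|^2\le2\Big(\delta+\frac4T\Big)+\frac{2\|F_+\|^2}\delta.\tag{15}$$

Let $V=V_\varepsilon$, and let $G=P^{-1}\circ\Phi$ be the monotone transport map from $\gamma$ to $p$. If $w=G(Z)$, then $Rw=G(-Z)$. Therefore

$$\|w+Rw\|\le2\|G(Z)-Z\|=2\mathcal W_2(p,\gamma)\le2\varepsilon.$$

Since $F(w)=w+\varepsilon\cos w$, we get $\|F_+\|\le2\varepsilon$. With $\delta=\varepsilon$, the bound (15) is at most $10\varepsilon+8/T$. Thus (4) holds for $T=\lceil250(\sqrt\kappa+\varepsilon\kappa)\rceil$, and Theorem 7 applies.

If $p$ is symmetric, then $F_+=0$. Taking $\beta=1$ in the equality in (15) gives $\sigma_\lambda^2\le8/T$. Then (4) holds for $T=\lceil250\sqrt\kappa\rceil$. ∎

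## D Proofs of Results in Section 5

*Proof of Theorem 9.* We use the classical discrepancy bound for rotations by a number with bounded partial quotients [KN74, Chapter 2, Theorem 3.4]. For the golden rotation, it implies that the number of visits of any $j$ consecutive iterates to an interval $E\subset[0,1)$ differs from $j|E|$ by at most $C\log(j+1)$.

Let $(W_k)$ be the stationary chain with kernel $K_{\mathrm{rot}}$, and put

$$\Delta_j(t)=\sum_{k<j}\big(\mathbf 1\{W_k\le t\}-P(t)\big).$$

The discrepancy bound gives $|\Delta_j(t)|\le C\log(j+1)$. If $t_0$ is the median of $p$, the triangle inequality and the tail bound of Section 2.1 also give

$$\|\Delta_j(t)\|\le j\sqrt{P(t)(1-P(t))}\le j\,e^{-(t-t_0)^2/8}.$$

Since $F$ is centered, $F(w)=-\int V''(t)\big(\mathbf 1\{w\le t\}-P(t)\big)\,dt$. By Minkowski's inequality, $\|S_j\|\le2\int\|\Delta_j(t)\|\,dt$. Use the first bound when $|t-t_0|\le\sqrt{8\log(j+1)}$ and the second otherwise. This yields

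$$\|S_j\|\le C\log^{3/2}(j+1).$$

By (3), with $\lambda=1-4/T$ and $T\ge25$,

$$\sigma_\lambda^2(K_{\mathrm{rot}})\le C(1-\lambda)^2\sum_{j\ge1}\lambda^{j-1}\log^3(j+1)\le\frac{C'\log^3T}T.$$

Condition (4) therefore holds for $T=\lceil C''\sqrt\kappa\log^{3/2}\kappa\rceil$, with a sufficiently large universal constant $C''$. The result follows from Theorem 7. ∎
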